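\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\lin}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{Finite-dimensional abstract codifferentials\\ of Lipschitz functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
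We study finite-dimensional spaces $H$ with respect to which every locally Lipschitz function of $n$ variables has a
compact abstract codifferential. We find the sharp relation between the dimension of $H$, the H\"older exponent of its
elements and the order of the remainder. For $1 < p < \infty$, a space of $\alpha$-H\"older functions of dimension
$m + 1$ giving the remainder $O(|\Delta x|^p)$ exists if and only if $m \ge n$ and
$\alpha < \min\{ 1 - \frac nm (1 - \frac 1p),\, p - \frac{2n}{m}(p - 1) \}$. The remainder can be removed altogether if
and only if $m > 2n$, and then the supremum of the possible H\"older exponents is $1 - n/m$. Hypodifferentials require
exactly one more dimension. In all cases the codifferential can be chosen to be Hausdorff continuous.
\end{abstract}

\section{Introduction}

A local approximation of a nonsmooth function is most useful when it is described by simple objects that vary
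continuously with the point. Demyanov's codifferential \cite{DemRub} is an approximation of this kind. The increment
of a function of $n$ variables is written, up to a small remainder, as a maximum plus a minimum of affine functions,
and so it is encoded by two convex compact subsets of $\R^{n+1}$. Descent methods operate directly on these sets
(see \cite{DolgDescent}). However, a codifferentiable function is directionally differentiable, and many Lipschitz
functions are not.

Dolgopolik \cite{Dolg} replaced the affine functions by an arbitrary set $H$ and developed the calculus of the
resulting $H$-codifferentials. The conditions that this calculus imposes on $H$ are met by any linear space containing
the constants. In the examples of \cite{Dolg}, though, classes of real functions wider than Demyanov's are obtained
only by passing to infinite-dimensional sets $H$, such as the cone of convex functions. This suggests a question.
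\emph{Can a single finite-dimensional space $H$ provide every locally Lipschitz function with a compact and continuous
$H$-codifferential? If so, how small and how regular can $H$ be, and how accurate is the approximation?}

The purpose of this article is to answer this question. Such spaces exist already in Demyanov's dimension $n + 1$. It
suffices to replace the coordinate functions $x_i$ by $x_i |x|^{\alpha - 1}$ with any $\alpha \in (0, 1)$, whereas no
finite-dimensional space of Lipschitz functions will do. Each further dimension improves the order of the remainder,
and in dimension $2n + 2$ the remainder disappears. For every dimension and every order we compute the critical
H\"older exponent of $H$ (theorem~\ref{ThMain}). For finite orders we also show that this exponent is not attained.
Whether it is attained in the case of zero remainder is left open.

Let us describe the closest earlier results known to us. Finite-dimensional spaces $H$ were studied in abstract
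convexity by Kutateladze and Rubinov \cite{KutRub} (see also \cite{Rubinov}). For instance, every continuous function
on a ball is a supremum of elements of the $(n+2)$-dimensional space $\lin\{ 1, x_1, \ldots, x_n, |x|^2 \}$. This
supremum is in general taken over an unbounded set and is not attained. We will see that attainment for all Lipschitz
functions requires the dimension $2n + 3$. Next, Assouad's theorem \cite{Assouad} gives a mapping
$h \colon \R^n \to \R^m$ for which $|h(x) - h(y)|^2$ is comparable with $|x - y|$; see \cite{NaorRen} for recent
results with $m = O(n)$. Every Lipschitz function is then a difference of convex functions of $h$, by the mechanism
that underlies Whitney's example \cite{Whitney}. This argument uses the convex function $|\cdot|^2$ and cannot give a
H\"older exponent above $1/2$. The true exponent $1 - n/m$ is always larger. To approach it we construct a fractal
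surface together with a convex function whose curvature is infinite along the whole surface. Other constructions of
convex functions and monotone mappings that are singular on fractal sets can be found in \cite{KMW}.

Our necessary conditions rest on counting, in the spirit of Vitushkin's work on superpositions \cite{VitHen}. The
quantity $\varepsilon^{-m/2}$ appearing in them is the entropy of convex functions found by Dudley \cite{Dudley} and
Bronshtein \cite{Bronshtein}. We work with monotone sets and Minty's parametrization \cite{Minty} instead of entropy,
which allows us to obtain the bound $1 - n/m$ and to treat the borderline cases.

\section{Preliminaries}

In this section we introduce the spaces under consideration and state the main result.

\subsection{Notation}

We denote by $|\cdot|$ the Euclidean norm and by $B(x, r)$ the closed ball. A set is \emph{$\delta$-separated} if the
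distances between its points are at least $\delta$. A \emph{null set} is a set of Lebesgue measure zero. The letters
$c$ and $C$ stand for positive constants that may change from line to line, and we put $|x|^{\infty} = 0$. If $s$ is
one of the real variables of a function $\varphi$, then $\osc_s \varphi$ and $\lip_s \varphi$ are the suprema of the
oscillations and of the Lipschitz constants of $\varphi$ over all lines parallel to the $s$-axis.

Besides standard measure theory \cite{EvansGariepy} we use two classical results. By Borsuk's theorem, a continuous odd
mapping of a sphere in $\R^n$ centred at the origin into $\R^n \setminus \{ 0 \}$ is not null-homotopic. By
Alexandrov's theorem (\cite{RocWets}, chapter 13), a finite convex function on $\R^m$ has a second order Taylor
expansion at almost every point, and the matrix in this expansion is the derivative of the gradient relative to the
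set on which the gradient exists.

\subsection{Universal spaces}

Hereafter a \emph{space} is a finite-dimensional linear space $H$ of continuous real functions on $\R^n$ that contains
the constants. It is \emph{of class $C^{\alpha}$}, $0 < \alpha \le 1$, if its elements satisfy the H\"older condition
with exponent $\alpha$ near the origin; thus $\alpha = 1$ refers to the Lipschitz condition. Every space is of class
$C^0$.

\begin{definition}
Let $1 \le p \le \infty$, and let $\Omega \subset \R^n$ be open. A function $f \colon \Omega \to \R$ is said to be
\emph{$H$-codifferentiable with order $p$} at $x \in \Omega$ if there exist nonempty convex compact sets
$U, V \subset H$ such that
\begin{equation} \label{Expansion}
f(x + \Delta x) - f(x) = \max_{\ell \in U} \ell(\Delta x) + \min_{\ell \in V} \ell(\Delta x) + \mathcal{R}(\Delta x),
\end{equation}
where $\mathcal{R}(0) = 0$ and, as $\Delta x \to 0$, one has $\mathcal{R}(\Delta x) = o(|\Delta x|)$ if $p = 1$ and
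$\mathcal{R}(\Delta x) = O(|\Delta x|^p)$ if $p > 1$. If one can take $V = \{ 0 \}$, then $f$ is said to be
\emph{$H$-hypodifferentiable with order $p$} at $x$.
\end{definition}

For $p = 1$ this is the strong $H$-codifferentiability of \cite{Dolg} with a compact $H$-codifferential $[U, V]$. For
$p = \infty$ the remainder vanishes near the origin. Each order implies all smaller ones.

\begin{definition}
A space $H$ is called \emph{$p$-universal} (\emph{$p$-hypouniversal}) if every Lipschitz function on $\R^n$ is
$H$-codifferentiable ($H$-hypodifferentiable) with order $p$ at the origin.
\end{definition}

For positive integers $n$ and $m$ denote $\nu = n/m$ and
\[
\alpha^* = \begin{cases}
\min\big\{ 1 - \nu(1 - 1/p), \ p - 2\nu(p - 1) \big\}, & \text{if } 1 \le p < \infty, \\
1 - \nu, & \text{if } p = \infty \text{ and } m > 2n, \\
0, & \text{if } p = \infty \text{ and } m \le 2n.
\end{cases}
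\]

\begin{theorem} \label{ThMain}
Let $1 \le p \le \infty$ and $0 \le \alpha \le 1$. If $p = \infty$ and $m > 2n$, suppose also that
$\alpha \ne \alpha^*$. Then the following statements are equivalent:
\begin{enumerate}
\item there exists a $p$-universal space of class $C^{\alpha}$ and of dimension at most $m + 1$;
\item there exists a $p$-hypouniversal space of class $C^{\alpha}$ and of dimension at most $m + 2$;
\item $m \ge n$ and $\alpha < \alpha^*$.
\end{enumerate}
Moreover, these spaces can be chosen so that every locally Lipschitz function admits, in a neighbourhood of any point,
expansion \eqref{Expansion} with $V$ independent of $x$ and $U = U(x)$ Lipschitz continuous in the Hausdorff metric.
\end{theorem}

The spaces are constructed in section~\ref{SecConstr}. The necessity of the third statement is proved in
section~\ref{SecNec}.

\section{Construction of universal spaces} \label{SecConstr}

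In this section we reduce the problem to one inequality, and then obtain this inequality by repeatedly folding a layer
in $\R^m$ into itself.

\subsection{Kernels}

\begin{definition}
Let $B = B(0, \rho) \subset \R^n$ and $1 < p \le \infty$. A continuous mapping $h \colon B \to \R^m$ is said to
\emph{have a kernel of order $p$} if there exist bounded mappings $\Psi \colon B \to \R$ and $\xi \colon B \to \R^m$
such that
\begin{equation} \label{Kernel}
D(x, y) := \Psi(y) - \Psi(x) - \langle \xi(x), h(y) - h(x) \rangle \ge \max\{ 0, |x - y| - C |y|^p \}
\quad \forall x, y \in B.
\end{equation}
\end{definition}

The inequality $D \ge 0$ gives $|\Psi(x) - \Psi(y)| \le C |h(x) - h(y)|$, so $\Psi$ inherits the continuity and the
H\"older exponent of $h$. We extend $h$ and $\Psi$ to $\R^n$ by composing them with the metric projection onto $B$.

\begin{proposition} \label{PrKernel}
Let $h$ have a kernel of order $p$. Then the space $H = \lin\{ 1, h_1, \ldots, h_m \}$ is $p$-universal, the space
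$H + \R \Psi$ is $p$-hypouniversal, and both have the property stated at the end of theorem~\ref{ThMain}.
\end{proposition}

\begin{proof}
Let $f$ be $L$-Lipschitz on $B(x_0, 2r)$, where $r \le \rho$. By \eqref{Kernel} and the equality $D(y, y) = 0$, for
$x \in B(x_0, r)$ and $|\Delta x| \le r$ one has
\[
f(x + \Delta x) \le \sup_{|y| \le r} \big( f(x + y) - L D(y, \Delta x) \big) \le f(x + \Delta x) + L C |\Delta x|^p.
\]
Hence in the space $H + \R\Psi$ one can take $V = \{ 0 \}$ and
\[
U(x) = \cl\co\{ f(x + y) - f(x) - L D(y, \cdot) \mid |y| \le r \}.
\]
The functions $\ell_y = \Psi - D(y, \cdot)$ form a bounded subset of $H$, and $\Psi = \max_{|y| \le r} \ell_y$ on
$B(0, r)$. Hence in the space $H$ one can take
\[
U(x) = \cl\co\{ f(x + y) - f(x) + L \ell_y \mid |y| \le r \}, \quad V = \cl\co\{ - L \ell_y \mid |y| \le r \}.
\]
In both cases replacing $x$ by $x'$ changes each generator of $U(x)$ by a constant of absolute value at most
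$2L|x - x'|$.
\end{proof}

\subsection{Folding of semiconvex functions}

The next lemma folds a strip into a zigzag of height $t$ and half-period $P$, and carries semiconvex functions along.
Its main feature is that the lack of convexity in the horizontal direction is divided by $P$.

\begin{lemma} \label{LmFold}
There exists an absolute constant $C \ge 1$ such that for any $t \ge 8$ and $P \in [1, t]$ one can find a
$C$-Lipschitz mapping $A = (A_1, A_2) \colon \R \times [-1, 1] \to \R \times [-t, t]$ with
$|A_1(s, z) - Ps/t| \le 2$, and a function $\varphi_0 \colon \R \times [-1, 1] \to \R$, having the following property.
Let $d \ge 0$, let $Q \colon \R^d \to \R$ be convex, and let a function $\varphi(s, z, w)$ on
$\R \times \R \times \R^d$ be such that
\[
\varphi + s^2 + Q(w) \text{ is convex}, \quad \osc_s \varphi \le 1, \quad \lip_z \varphi \le 1.
\]
Then there exists a function $\widehat{\varphi}(a, b, w)$ on $\R \times \R \times \R^d$ such that
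\begin{enumerate}
\item $\widehat{\varphi}(A(s, z), w) = \varphi(s, z, w) + \varphi_0(s, z)$ whenever $|z| \le 1$;
\item $\widehat{\varphi} + C a^2 / P + Q(w)$ is convex, $\osc_a \widehat{\varphi} \le CP$ and
$\lip_b \widehat{\varphi} \le Ct$;
\item $\sup |\widehat{\varphi}(\cdot, \cdot, w) - \widehat{\varphi}(\cdot, \cdot, w')| \le
\sup |\varphi(\cdot, \cdot, w) - \varphi(\cdot, \cdot, w')|$ for all $w, w' \in \R^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
All constants in this proof are absolute. Denote $\mu = P/t \le 1$.

\emph{Step 1. The zigzag.} Fix a smooth even function $\omega$ with integral one that is positive on $(-1, 1)$ and
vanishes elsewhere. Define a curve $\gamma = (\gamma_1, \gamma_2)$ by $\gamma_1(0) = 0$ and
\[
\gamma_1'(s) = \frac{P - 1}{t} + \frac 12 \sum_{j \in \Z} \omega\Big( \frac{s - jt}{2} \Big), \quad
\gamma_2 = \omega * \dist(\cdot, 2t\Z).
\]
The derivatives of $\gamma$ of orders one to three are bounded by $C$, and
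\[
|\gamma_1(s) - \mu s| \le 1, \quad |\gamma_2(s) - \dist(s, 2t\Z)| \le 1, \quad 0 \le \gamma_2 \le t - c_0,
\]
where $c_0 = \int |s| \omega(s) \, ds < 1$. If an interval $[s, s']$ does not meet the $1$-neighbourhood of $t\Z$,
then $|\gamma_2(s') - \gamma_2(s)| = s' - s$. Otherwise a part of it of length at least $\min\{ 1/2, s' - s \}$ lies
in the $3/2$-neighbourhood of $t\Z$, where $\gamma_1' \ge c$. As $\gamma_1' \ge 0$, in both cases
$|\gamma(s') - \gamma(s)| \ge c \min\{ 1, |s' - s| \}$. In particular, $|\gamma'| \ge c$.

For $|z| \le 4$ put $A(s, z) = \gamma(s) + \delta z \gamma'(s)^{\perp}$, where $\perp$ is the rotation by a right
angle and $\delta$ is a small absolute constant. Then $|A(s, z) - \gamma(s)| \le c_0$ and $|\det A'| \ge c \delta$. If
$A(s, z) = A(s', z')$, then $|s - s'| \le C\delta$, and taking the inner product with $\gamma'(s)$ one gets
$c |s - s'| \le C \delta |s - s'|$. So $A$ is injective. Thus $A$ is a diffeomorphism of $\R \times (-4, 4)$ onto an
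open set $\mathcal{T} \subset \R \times [-t, t]$, and the first and second derivatives of $A$ and $A^{-1}$ are bounded
by $C$. One has $|A_1(s, z) - \mu s| \le 2$, whence the set $\mathcal{T}_0 = A(\R \times [-3, 3])$ is closed. Finally,
one of the numbers $\mu s \pm \mu \dist(s, 2t\Z)$ belongs to $2P\Z$. Therefore
\begin{equation} \label{NearLines}
\min_{\pm} \dist(a \pm \mu b, 2P\Z) \le 4 \quad \forall (a, b) \in \mathcal{T}.
\end{equation}

\emph{Step 2. A convex function that is curved along the zigzag.} Let $e$ be a $2P$-periodic function with Lipschitz
derivative such that
\[
e'' = \sum_{j \in \Z} \mathbf{1}_{[2jP - 5,\, 2jP + 5]} - \frac 5P.
\]
It exists, since the right-hand side has zero mean, and it satisfies $|e'| \le 10$ and $\osc e \le 10P$. The function
$q(s) = e(s) + 5s^2/(2P)$ is convex, and $q'' \ge 1$ in the $5$-neighbourhood of $2P\Z$. Put
\begin{align*}
\psi_0(a, b) &= q(a - \mu b) + q(a + \mu b) + b^2 \\
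&= e(a - \mu b) + e(a + \mu b) + 5(a^2 + \mu^2 b^2)/P + b^2.
\end{align*}
From \eqref{NearLines} and the inequality $(a \pm \mu b)^2 + 2b^2 \ge (a^2 + b^2)/2$ it follows that
$\psi_0 - (a^2 + b^2)/4$ is convex near every point of $\mathcal{T}$. The function
\[
\psi(a, b) = \inf_{b' \in \R} \big( \psi_0(a, b') + 20 t |b - b'| \big)
\]
is convex, $\lip_b \psi \le 20t$ and $\osc_a(\psi - 5a^2/P) \le 20P$. It coincides with $\psi_0$ for $|b| \le t$,
because there $|\partial \psi_0 / \partial b| \le 20 + 12t \le 20t$.

\emph{Step 3. The extension.} Denote $\overline{\varphi}(w) = \varphi(0, 0, w)$, so that
$|\varphi - \overline{\varphi}| \le 1 + |z|$, and put
\[
\chi = \max\{ \varphi - z^2, \ \overline{\varphi} - 3 \}.
\]
Then $\chi = \varphi - z^2$ for $|z| \le 1$, $\chi = \overline{\varphi} - 3$ for $|z| \ge 3$, and
$-3 \le \chi - \overline{\varphi} \le 2$. The function $\chi + s^2 + z^2 + Q$ is convex. Hence at every point there
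are $\eta \in \R^2$ and $\zeta \in \R^d$ such that all increments of $\chi + Q$ from this point satisfy
\begin{equation} \label{Support}
\Delta(\chi + Q) \ge \langle \eta, (\Delta s, \Delta z) \rangle + \langle \zeta, \Delta w \rangle -
|(\Delta s, \Delta z)|^2.
\end{equation}
Unit increments with $\Delta w = 0$ show that $|\eta| \le 6$. In particular, $\chi$ is $6$-Lipschitz in $(s, z)$.

Put $\widehat{\chi}(a, b, w) = \chi(A^{-1}(a, b), w)$ for $(a, b) \in \mathcal{T}$, and
$\widehat{\chi} = \overline{\varphi} - 3$ for $(a, b) \notin \mathcal{T}_0$. The two definitions agree on the overlap.
The function $\widehat{\chi}$ is continuous, $C$-Lipschitz in $(a, b)$, and $\osc_a \widehat{\chi} \le 5$. By
\eqref{Support} and Taylor's formula for $A^{-1}$, near a point with $(a, b) \in \mathcal{T}$ the increment of
$\widehat{\chi} + Q$ is bounded below by a linear function minus $C |(\Delta a, \Delta b)|^2$. By step~2, for a large
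absolute constant $M$ the function $\widehat{\chi} + Q + M\psi$ has a local affine minorant touching it at this point.
The same is true for $(a, b) \notin \mathcal{T}_0$, since $\overline{\varphi} + Q$ is convex. A continuous function
having such a minorant at every point is convex. Therefore
\[
\widehat{\varphi} = \widehat{\chi} + M(\psi - 5a^2/P)
\]
has the first two properties, with $\varphi_0 = - z^2 + M(\psi \circ A - 5A_1^2/P)$. The third property follows
directly from the formula for $\chi$.
\end{proof}

Now let $k = m - n \ge 1$. We write points of $\R^m$ as $u = (x, z) \in \R^n \times \R^k$ and put $\pi(u) = x$ and
$S = \R^n \times [-1, 1]^k$. Denote by $\mathcal{K}$ the set of all functions $\varphi \colon \R^m \to \R$ such that
$\varphi + |x|^2$ is convex, $\osc_{x_i} \varphi \le 1$ for all $i$, and $\lip_{z_j} \varphi \le 1$ for all $j$.

\begin{proposition} \label{PrLayer}
There exists $C_m \ge 1$, depending only on $m$, with the following property. Let $t \ge 8$, $P \in [1, t]$,
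$R = P^k t^n$ and $\kappa = 1/(C_m R t^n)$. Then there are a $(C_m/R)$-Lipschitz mapping $T \colon S \to S$ with
$|\pi(T(u)) - t^{-m} \pi(u)| \le C_m$ and a function $\varphi_0 \colon S \to \R$ such that for every
$\varphi \in \mathcal{K}$ there is $\widehat{\varphi} \in \mathcal{K}$ satisfying
\[
\widehat{\varphi} \circ T = \kappa \varphi + \varphi_0 \quad \text{on } S.
\]
\end{proposition}

\begin{proof}
We perform $nk$ steps indexed by the pairs $(i, j)$, $1 \le i \le n$, $1 \le j \le k$, in lexicographic order. At the
step $(i, j)$ put $r = P^{j-1} t^{i-1}$ and $L = t^{i-1}$, and replace the coordinates $(x_i, z_j)$ by
$r A(x_i/r, z_j/r)$. Suppose that before this step $|z_j| \le r$ on the current image of $S$, and that the current
function $\varphi$ satisfies
\[
\varphi + P^{1-j} x_i^2 + Q \text{ is convex}, \quad \osc_{x_i} \varphi \le rL, \quad \lip_{z_j} \varphi \le L,
\]
where $Q = P^{-k} \sum_{l < i} x_l^2 + \sum_{l > i} x_l^2$. Since $P^{1-j} = L/r$, lemma~\ref{LmFold} applies to
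$\varphi/(rL)$ in the variables $s = x_i/r$, $z = z_j/r$, with $w$ consisting of the other coordinates. Scale the
resulting function back and divide it by the constant $C$ of the lemma. As $Q$ is convex, the new function satisfies
\[
\varphi + P^{-j} x_i^2 + Q \text{ is convex}, \quad \osc_{x_i} \varphi \le PrL, \quad \lip_{z_j} \varphi \le tL,
\]
and $|z_j| \le tr$ on the new image of $S$. By the third property in the lemma, the oscillations and the Lipschitz
constants in the other variables do not increase. The new convexity and oscillation conditions are those required at
the step $(i, j + 1)$, and the new bounds for $z_j$ are those required at the step $(i + 1, j)$. For $j = k$ the new
convexity condition is the one required at the step $(i + 1, 1)$. The remaining requirements, for $i = 1$ or $j = 1$,
follow from the definitions of $S$ and $\mathcal{K}$. So all steps can be performed.

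Their composition $T_0$ is $C^{nk}$-Lipschitz and maps $S$ into $\R^n \times [-R, R]^k$. Each coordinate of
$\pi(T_0(u)) - (P/t)^k \pi(u)$ is at most $2kR$ in absolute value. The final function $\varphi_*$ satisfies
$\varphi_* \circ T_0 = C^{-nk} \varphi + \varphi_1$ on $S$, where $\varphi$ is the initial function and $\varphi_1$
does not depend on it. Moreover,
\[
\varphi_* + P^{-k} |x|^2 \text{ is convex}, \quad \osc_{x_i} \varphi_* \le R t^n, \quad \lip_{z_j} \varphi_* \le t^n.
\]
Hence the function $u \mapsto \varphi_*(Ru)/(Rt^n)$ belongs to $\mathcal{K}$. It remains to put $T = T_0/R$, to take
$C_m \ge C^{nk}$ large enough, and to multiply this function by $C^{nk}/C_m \le 1$, which keeps it in $\mathcal{K}$.
\end{proof}

\subsection{A self-similar surface}

Let us iterate the mapping $T$.

\begin{theorem} \label{ThSurface}
Let $m \ge n$, $0 < \alpha < 1$ and $\sigma > \max\{ \alpha, \nu \} + \nu$. Then there exist a mapping
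$g \colon \R^n \to \R^m$ and bounded mappings $\theta \colon \R^n \to \R$, $\eta \colon \R^n \to \R^m$ such that
$g(x) - (x, 0)$ is bounded, and for all $x, y \in \R^n$ one has $|g(x) - g(y)| \le C(|x - y|^{\alpha} + |x - y|)$ and
\begin{equation} \label{Surface}
\theta(y) - \theta(x) - \langle \eta(x), g(y) - g(x) \rangle + |g(y) - g(x)|^2 \ge c \min\{ 1, |x - y| \}^{\sigma}.
\end{equation}
\end{theorem}

\begin{proof}
If $m = n$, then $\sigma > 2$, and one can take $g(x) = x$, $\theta = 0$, $\eta = 0$. Let $m > n$. Choose
$\beta \in (\max\{ \alpha, \nu \}, 1)$ with $\beta + \nu < \sigma$, and apply proposition~\ref{PrLayer} with
$P = t^{(m\beta - n)/k} \in [1, t]$. Denote $\lambda = t^m$. Then $R = \lambda^{\beta}$ and
$Rt^n = \lambda^{\beta + \nu}$. Fix $t$ so large that $T$ is $\lambda^{-\alpha}$-Lipschitz and
$\kappa \ge 2\lambda^{-\sigma}$.

The continuous mappings $g \colon \R^n \to S$ for which $g(x) - (x, 0)$ is bounded form a complete space in the uniform
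metric, and $g \mapsto T(g(\lambda \, \cdot))$ is a contraction of this space. Let $g$ be its fixed point and
$C_0 = \sup |g(x) - (x, 0)|$. Then $g(x) = T^j(g(\lambda^j x))$ for all $j \ge 0$. If
$\lambda^{-j-1} < |x - y| \le \lambda^{-j}$, this gives
\[
|g(x) - g(y)| \le \lambda^{-j\alpha}(1 + 2C_0) \le C|x - y|^{\alpha}.
\]
For $|x - y| > 1$ the required upper estimate is obvious.

For $x \in \R^n$ put $b_x(u) = - \min\{ 1, |\pi(u) - \pi(g(x))|^2 \}$. This function is nonpositive and belongs to
$\mathcal{K}$. One has $b_x(g(x)) = 0$, and $b_x(g(y)) = -1$ if $|x - y| \ge C_1 := 1 + 2C_0$. Applying
proposition~\ref{PrLayer} $j$ times to $b_{\lambda^j x}$ one obtains $\varphi_{j, x} \in \mathcal{K}$ such that
\[
\varphi_{j, x}(g(y)) = \kappa^j b_{\lambda^j x}(g(\lambda^j y)) + \theta_j(y) \quad \forall y \in \R^n,
\]
where $\theta_j$ does not depend on $x$. The oscillation on $S$ of a function from $\mathcal{K}$ is at most $2m$, so
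the oscillation of $\theta_j$ is at most $2m + 1$. Since $\varphi_{j, x} + |\cdot|^2$ is convex, there is a vector
$\eta_j(x)$ such that
\[
\varphi_{j, x}(u) \ge \varphi_{j, x}(g(x)) + \langle \eta_j(x), u - g(x) \rangle - |u - g(x)|^2
\quad \forall u \in \R^m.
\]
Unit increments along the axes show that its coordinates lie in $[-2, 2]$. Taking $u = g(y)$ one gets
\[
\theta_j(y) - \theta_j(x) - \langle \eta_j(x), g(y) - g(x) \rangle + |g(y) - g(x)|^2 \ge
\kappa^j \, \mathbf{1}_{\{ |x - y| \ge C_1 \lambda^{-j} \}}.
\]
Put $\theta = \sum_{j \ge 0} 2^{-j-1}(\theta_j - \theta_j(0))$ and $\eta = \sum_{j \ge 0} 2^{-j-1} \eta_j$. For
$x \ne y$ the left-hand side of \eqref{Surface} is at least $2^{-j-1} \kappa^j \ge \lambda^{-j\sigma}/2$, where
$j \ge 0$ is the least integer with $C_1 \lambda^{-j} \le |x - y|$. This proves \eqref{Surface}.
\end{proof}

\subsection{Existence of kernels}

For finite $p$ we move the surface by an inversion, so that its behaviour at infinity is reproduced near the origin.

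\begin{theorem} \label{ThKernel}
Let $m \ge n$, $1 < p \le \infty$ and $0 < \alpha < \alpha^*$. Then for some $\rho > 0$ there exists an
$\alpha$-H\"older mapping $h \colon B(0, \rho) \to \R^m$ having a kernel of order $p$.
\end{theorem}

\begin{proof}
If $p = \infty$, then $\nu < 1/2$ and $\alpha < 1 - \nu$. Apply theorem~\ref{ThSurface} with $\sigma = 1$, and take
$\rho = 1/2$, $h = g$, $\Psi = (\theta + |g|^2)/c$ and $\xi = (\eta + 2g)/c$.

Let $p < \infty$. Then $\alpha < 1$, and the inequality $\alpha < \alpha^*$ can be rewritten as
\[
(p - 1)(\max\{ \alpha, \nu \} + \nu - 1) < 1 - \alpha.
\]
Hence there are $\sigma > \max\{ 1, \max\{ \alpha, \nu \} + \nu \}$ and $\delta > 0$ such that
\begin{equation} \label{Exponents}
(p - 1)(\sigma - 1) \le 1 - \alpha - 3\delta.
\end{equation}
In particular, $\alpha(1 + \delta) < 1$. Take $g$, $\theta$, $\eta$ from theorem~\ref{ThSurface}. In any dimension
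denote $I_{\beta}(u) = u/|u|^{1 + \beta}$, and note that $I_{\beta}^{-1} = I_{1/\beta}$. On a small ball
$B = B(0, \rho)$, $\rho < 1$, define
\[
h(x) = I_{\alpha/\delta}\big( g(I_{\delta}(x)) \big), \quad h(0) = 0.
\]
Since $g(x) - (x, 0)$ is bounded, $|h(x)|/|x|^{\alpha} \to 1$ as $x \to 0$. Also $g \circ I_{\delta} = G \circ h$,
where $G = I_{\delta/\alpha}$.

Let $r$ run over the numbers $2^{-l}\rho$, $l \ge 0$, and put $\mathcal{A}_r = \{ x \mid r/4 \le |x| \le r \}$. The
constants below do not depend on $r$. Let $x, y \in \mathcal{A}_r$, $d = |x - y|$ and $\Delta h = h(y) - h(x)$. By
homogeneity, $|I_{\delta}(x) - I_{\delta}(y)|$ is comparable with $r^{-\delta} d/r$, and $I_{\alpha/\delta}$ is
$Cr^{\alpha + \delta}$-Lipschitz on $g(I_{\delta}(\mathcal{A}_r))$. Therefore
\[
|\Delta h| \le C r^{\alpha + \delta} r^{-\delta} (d/r)^{\alpha} = C d^{\alpha}.
\]
If two distinct points of $B$ lie in no common annulus $\mathcal{A}_r$, then the norm of one is at most half the norm
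of the other. For such points the H\"older estimate follows from $|h(x)| \le C|x|^{\alpha}$. Thus $h$ is
$\alpha$-H\"older.

Again by homogeneity, for $x, y \in \mathcal{A}_r$ one has
\begin{gather*}
\| G'(h(x)) \| \le C r^{-\delta - \alpha}, \quad |G(h(y)) - G(h(x))| \le C r^{-\delta - \alpha} |\Delta h|, \\
|G(h(y)) - G(h(x)) - G'(h(x)) \Delta h| \le C r^{-\delta - 2\alpha} |\Delta h|^2.
\end{gather*}
Write \eqref{Surface} for the points $I_{\delta}(x)$, $I_{\delta}(y)$ and multiply it by $r^{\alpha + 2\delta}$. For a
large constant $M$ one obtains
\begin{equation} \label{Annulus}
\Psi_r(y) - \Psi_r(x) - \langle \xi_r(x), \Delta h \rangle \ge c \, r^{\alpha + 2\delta} (d/r)^{\sigma}
\quad \forall x, y \in \mathcal{A}_r,
\end{equation}
where
\[
\Psi_r = r^{\alpha + 2\delta} \theta \circ I_{\delta} + M r^{-\alpha} |h|^2, \quad
\xi_r = r^{\alpha + 2\delta} G'(h)^{\top} (\eta \circ I_{\delta}) + 2M r^{-\alpha} h.
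\]
These mappings are bounded on $\mathcal{A}_r$ uniformly in $r$. Hence the convex functions
\[
\psi_r(u) = \sup_{x \in \mathcal{A}_r} \big( \Psi_r(x) + \langle \xi_r(x), u - h(x) \rangle \big)
\]
are $C$-Lipschitz, and $|\psi_r(0)| \le C$. By \eqref{Annulus}, $\psi_r(h(x)) = \Psi_r(x)$ and
$\xi_r(x) \in \partial \psi_r(h(x))$ for $x \in \mathcal{A}_r$. For the other $x \in B$ let $\xi_r(x)$ be any element
of $\partial \psi_r(h(x))$. With $\psi_*(u) = |u|^{1 + \delta}$ put
\[
\Psi = \psi_* \circ h + \sum_r r^{\delta} \psi_r \circ h, \quad
\xi = (\nabla \psi_*) \circ h + \sum_r r^{\delta} \xi_r.
\]
Every term makes a nonnegative contribution to the corresponding function $D$.

Let $x, y \in \mathcal{A}_r$. If $d \ge r^p$, then \eqref{Exponents} and \eqref{Annulus} give
\[
D(x, y) \ge c \, d \, r^{\alpha + 3\delta - 1} (d/r)^{\sigma - 1} \ge c \, d.
\]
If $d < r^p$, then $d - 4^p |y|^p \le 0$. Finally, let $x \ne y$ lie in no common annulus. If $\rho$ is small, then the
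smaller of the numbers $|h(x)|$, $|h(y)|$ is at most $2^{-\alpha/2}$ times the larger. The function
$\psi_*(u') - \psi_*(u) - \langle \nabla \psi_*(u), u' - u \rangle$ is continuous, positive for $u \ne u'$, and
positively homogeneous of degree $1 + \delta$. Consequently
$D(x, y) \ge c \max\{ |x|, |y| \}^{\alpha(1 + \delta)} \ge c|x - y|$. Dividing $\Psi$ and $\xi$ by a small constant
one gets \eqref{Kernel}.
\end{proof}

Theorem~\ref{ThKernel} and proposition~\ref{PrKernel} give the existence part of theorem~\ref{ThMain} for $p > 1$ and
$\alpha > 0$. If $\alpha = 0$ or $p = 1$, then one can slightly increase these numbers without violating the
inequality $\alpha < \alpha^*$.

\section{Necessary conditions for universality} \label{SecNec}

In this section $H$ is either a $p$-universal space of dimension at most $m + 1$, or a $p$-hypouniversal space of
dimension at most $m + 2$. We write $H = \lin\{ 1, h_1, \ldots, h_M \}$, where $h(0) = 0$, and $M = m$ in the first
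case and $M = m + 1$ in the second. A maximum over a compact subset of $H$ is a Lipschitz convex function of $h$. So
every Lipschitz function $f$ with $f(0) = 0$ has the form
\begin{equation} \label{DC}
f = \varphi \circ h - \psi \circ h + \mathcal{R},
\end{equation}
where $\mathcal{R}$ is as in \eqref{Expansion}, the functions $\varphi, \psi \colon \R^M \to \R$ are convex, Lipschitz
and vanish at the origin, and $\psi = 0$ in the hypouniversal case.

\subsection{Approximations of the first order}

\begin{proposition} \label{PrFirst}
One has $m \ge n$, and $h$ is not Lipschitz continuous near the origin.
\end{proposition}

\begin{proof}
Suppose that $m < n$. Then $M \le n$, and adding zero coordinates we regard $h$ as a mapping into $\R^n$. Applying
\eqref{DC} to the coordinate functions one finds a mapping $G$ with $G(h(x)) = x + o(|x|)$ and $G(0) = 0$. Hence on a
small sphere $\{ |x| = r \}$ one has $h(x) \ne h(-sx)$ for all $s \in [0, 1]$. Thus $h(x) - h(-sx)$ is a homotopy in
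$\R^n \setminus \{ 0 \}$ between $h$ and an odd mapping. The complement of a closed ray is contractible, so by Borsuk's
theorem the image of the sphere under $h$ meets every ray issuing from the origin. This is impossible if $M < n$. If
$M = n$, then $H$ is hypouniversal. Take $f(x) = -|x|$ in \eqref{DC} and $\eta \in \partial \varphi(0)$. For small $r$
one gets $\langle \eta, h(x) \rangle \le \varphi(h(x)) < 0$ on the sphere, which is again impossible.

Suppose that $h$ is Lipschitz near the origin. Then a subsequence of $2^j h(2^{-j} \, \cdot)$ converges pointwise to a
Lipschitz mapping $h_{\infty}$, which is differentiable at some $x_0 \ne 0$. Let $w$ be a $1$-periodic Lipschitz
function with no right derivative at $\log_2 |x_0|$. The function $f(x) = |x| \, w(\log_2 |x|)$ is Lipschitz, and
$f(x) = 2^j f(2^{-j} x)$. Passing to the limit in \eqref{DC} one gets
$f(x) = \varphi'(0, h_{\infty}(x)) - \psi'(0, h_{\infty}(x))$. The directional derivatives $\varphi'(0, \cdot)$ and
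$\psi'(0, \cdot)$ are finite convex functions. Hence $f$ is directionally differentiable at $x_0$, which contradicts
the choice of $w$.
\end{proof}

This proves theorem~\ref{ThMain} when $p = 1$ or $\alpha = 1$. In the rest of the section $p > 1$, $m \ge n$, and $H$
is of class $C^{\alpha}$ with $0 \le \alpha < 1$.

\subsection{Universal spaces and monotone sets}

First we make \eqref{DC} uniform with respect to $f$.

\begin{lemma} \label{LmBaire}
There exist $N > 0$ and a ball $B = B(0, \rho)$, $\rho < 1$, such that for every $1$-Lipschitz function $f$ on $\R^n$
there are $N$-Lipschitz convex functions $\varphi, \psi$ on $\R^M$ with
\[
|f(x) - \varphi(h(x)) + \psi(h(x))| \le N|x|^p \quad \forall x \in B.
\]
In the hypouniversal case one can take $\psi = 0$.
\end{lemma}

\begin{proof}
In the Banach space of Lipschitz functions vanishing at the origin, let $F_j$ be the set of those $f$ that admit
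\eqref{DC} with $j$-Lipschitz $\varphi, \psi$ and with $|\mathcal{R}(x)| \le j|x|^p$ on $B(0, 1/j)$. These sets cover
the space, are closed by the Arzel\`a--Ascoli theorem, and satisfy $F_i + F_j \subset F_{i+j}$. By Baire's theorem some
$F_i$ contains a ball with centre $f_0$. If $-f_0 \in F_j$, then $F_{i+j}$ contains a ball centred at zero. It remains
to rescale and to add the constant $f(0)$ to $\varphi$.
\end{proof}

The functions $\varphi$ and $\psi$ depend on $f$. Averaging over random signs yields one function $\Psi$ that serves
all points at once.

\begin{lemma} \label{LmAverage}
Let $Q$ be a finite or countable union of sets $Q_l \subset B$, and let $\delta_l > 0$ be such that the closed
$2\delta_l$-neighbourhoods of the sets $Q_l$ are pairwise disjoint. Then there exist $\Psi \colon Q \to \R$ and
$\xi \colon Q \to \R^M$, bounded by $C$, such that for all $x \in Q_l$ and $y \in Q$
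\begin{equation} \label{Average}
\Psi(y) - \Psi(x) - \langle \xi(x), h(y) - h(x) \rangle \ge
\delta_l \, \mathbf{1}_{\{ |x - y| \ge 3\delta_l \}} - C(|x|^p + |y|^p).
\end{equation}
The constant $C$ does not depend on the sets $Q_l$ and the numbers $\delta_l$.
\end{lemma}

\begin{proof}
By Tychonoff's theorem it is enough to consider finitely many sets. Choose a maximal $\delta_l$-separated subset of
each $Q_l$, and to each point $x_i$ of this subset assign the function
\[
b_i(x) = \min\big\{ \delta_l, \max\{ 0, 2\delta_l - |x - x_i| \} \big\}.
\]
At most $5^n$ of these functions are nonzero at any point. So for all signs $s_i = \pm 1$ the function
$f_s = \sum_i s_i b_i$ is $2 \cdot 5^n$-Lipschitz. Lemma~\ref{LmBaire} gives $C$-Lipschitz convex functions
$\varphi_s, \psi_s$ with $|f_s - (\varphi_s - \psi_s) \circ h| \le C|\cdot|^p$ on $B$. Denote by $\mathbb{E}$ the mean
over all choices of signs, and put
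\[
\psi = \mathbb{E}(\varphi_s + \psi_s), \quad
\theta_i = \mathbb{E}\big( (1 + s_i)\varphi_s + (1 - s_i)\psi_s \big).
\]
These functions are convex and $C$-Lipschitz. Since $\mathbb{E}(s_i f_s) = b_i$, one has
$|(\theta_i - \psi) \circ h - b_i| \le C|\cdot|^p$ on $B$. For $x \in Q_l$ choose $x_i \in Q_l$ with
$|x - x_i| \le \delta_l$, and choose $\xi(x) \in \partial \theta_i(h(x))$. With $\Psi = \psi \circ h - \psi(0)$ the
left-hand side of \eqref{Average} is at least $b_i(x) - b_i(y) - C(|x|^p + |y|^p)$. Here
$b_i(x) = \delta_l \ge b_i(y)$, and $b_i(y) = 0$ if $|x - y| \ge 3\delta_l$.
\end{proof}

We call a set $\Gamma \subset \R^m \times \R^m$ \emph{monotone with margin $\varepsilon$} if
$\langle u - u', \xi - \xi' \rangle \ge \varepsilon$ for any two distinct points $(u, \xi), (u', \xi') \in \Gamma$. In
this case the sums $u + \xi$ are $2\sqrt{\varepsilon}$-separated, so a set of this kind in a fixed ball has
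$O(\varepsilon^{-m/2})$ points. We need the following refinement, in which the roles of $u$ and $\xi$ can of course be
interchanged.

\begin{lemma} \label{LmCount}
Let $\varepsilon_l \to +0$, and let $\Gamma_l$ be nonempty uniformly bounded sets that are monotone with margins
$\varepsilon_l$. Suppose that $\max_{(u, \xi) \in \Gamma_l} \dist(u, Z) \to 0$ for some compact null set
$Z \subset \R^m$. Then $\# \Gamma_l = o(\varepsilon_l^{-m/2})$.
\end{lemma}

\begin{proof}
Arguing with subsequences, we may assume that $\Gamma_l$ converges in the Hausdorff metric to a compact set
$\Gamma \subset Z \times \R^m$. This set is monotone. Hence on $\Gamma$ both $u$ and $\xi$ are $1$-Lipschitz functions
of $w = u + \xi$, which runs over a compact set $W$. Write $u = J(w)$ and extend $J$ to a Lipschitz mapping of $\R^m$.
Since $J(W)$ is null, the area formula gives $\det J' = 0$ almost everywhere on $W$.

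Fix $\tau \in (0, 1)$. By Vitali's covering theorem there are finitely many disjoint balls $B_i = B(w_i, r_i)$, with
$w_i = u_i + \xi_i$, $(u_i, \xi_i) \in \Gamma$ and $r_i \le 1$, and unit vectors $e_i$, such that the compact set
$W_0 = W \setminus \bigcup_i \interior B_i$ has measure less than $\tau$ and
\[
|\langle e_i, J(w) - u_i \rangle| \le \tau^2 r_i \quad \forall w \in B(w_i, 2r_i).
\]
Let $l$ be large. For $(u, \xi) \in \Gamma_l$, the sums $u + \xi$ that lie outside all the balls $B_i$ are close to
$W_0$. So there are at most $C\tau\varepsilon_l^{-m/2}$ of them. If $u + \xi \in B_i$, then
\[
|u - u_i| \le 3r_i, \quad |\xi - \xi_i| \le 3r_i, \quad |\langle e_i, u - u_i \rangle| \le 2\tau^2 r_i.
\]
Let $\Lambda$ be the linear mapping that multiplies $e_i$ by $1/\tau$ and fixes its orthogonal complement. As
$\langle \Lambda u, \Lambda^{-1} \xi \rangle = \langle u, \xi \rangle$, the points
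$\Lambda(u - u_i) + \Lambda^{-1}(\xi - \xi_i)$ are still $2\sqrt{\varepsilon_l}$-separated. They lie in a box with one
side $10\tau r_i$ and the other sides $12 r_i$, so there are at most $C\tau r_i^m \varepsilon_l^{-m/2}$ of them. Since
$\sum_i r_i^m \le C$, one gets $\limsup_l \varepsilon_l^{m/2} \# \Gamma_l \le C\tau$, where $C$ does not depend on
$\tau$.
\end{proof}

\subsection{Approximations of finite order}

\begin{theorem} \label{ThFinite}
If $1 < p < \infty$, then $\alpha < \alpha^*$.
\end{theorem}

\begin{proof}
Fix a unit vector $e \in \R^n$ and a large constant $K$. Put $r_l = 100^{-l}$, $\varepsilon_l = K r_l^p$ and
$Q_l = B(10 r_l e, r_l)$, where $l$ is so large that $\varepsilon_l \le r_l$ and $Q_l \subset B$. Choose
$3\varepsilon_l$-separated sets $S_l \subset Q_l$ with
\begin{equation} \label{Cardinality}
\# S_l \ge c \, r_l^{-n(p-1)}.
\end{equation}
We call $(x, y)$ an \emph{$l$-pair} if $x \in S_l$, $y \in S_{l'}$ for some $l' \ge l$, and $x \ne y$. For such a pair
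$3\varepsilon_l \le |x - y| \le 12 r_l$.

We claim that, after passing to a subsequence and to subsets of $S_l$ that still satisfy \eqref{Cardinality}, one can
find a mapping $v$ formed by $m$ coordinates of $h$ and a bounded mapping $\xi \colon \bigcup_l S_l \to \R^m$ such that
\begin{equation} \label{Monotone}
\langle \xi(x) - \xi(y), v(x) - v(y) \rangle \ge c \, \varepsilon_l^{1 - \alpha} |x - y|^{\alpha}
\quad \text{for all $l$-pairs } (x, y).
\end{equation}

Let $M = m$, and put $v = h$. For each $j \ge 0$ apply lemma~\ref{LmAverage} with
$\delta_l = \min\{ 2^j \varepsilon_l, r_l \}$, and denote the resulting mapping by $\xi_j$. Adding inequalities
\eqref{Average} for $(x, y)$ and $(y, x)$ one gets, for every $l$-pair,
\[
\langle \xi_j(x) - \xi_j(y), v(x) - v(y) \rangle \ge \delta_l \, \mathbf{1}_{\{ |x - y| \ge 3\delta_l \}} - C r_l^p.
\]
Put $\xi = \sum_j 2^{-j(1 - \alpha)} \xi_j$. If $j$ is the largest integer with
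$3 \cdot 2^j \varepsilon_l \le |x - y|$, then $\delta_l \ge 2^j \varepsilon_l / 4$. So the left-hand side of
\eqref{Monotone} is at least $2^{j\alpha} \varepsilon_l / 4 - C r_l^p$, where $C$ does not depend on $K$. For large $K$
this is at least $2^{j\alpha} \varepsilon_l / 8$, which gives \eqref{Monotone}.

Let $M = m + 1$. Apply lemma~\ref{LmBaire} to $f(y) = -|y - x|$ and take $\eta(x) \in \partial \varphi(h(x))$. If $K$
is large, then for distinct $x, y \in \bigcup_l S_l$
\begin{equation} \label{Peak}
\langle \eta(x), h(x) - h(y) \rangle \ge |x - y| - N(|x|^p + |y|^p) \ge |x - y|/2.
\end{equation}
Divide $\eta(x)$ by the largest absolute value of its coordinates, which lies in $(0, N]$. Then one of the coordinates
equals $\pm 1$. Keeping at least the fraction $1/(2M)$ of each $S_l$ and passing to a subsequence, we may assume that
the index and the sign of this coordinate are the same for all $x$. Delete this coordinate from the normalized vector
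$\eta(x)$ and from $h$, and denote the results by $\xi(x)$ and $v$. When the normalized inequalities \eqref{Peak} for
$(x, y)$ and $(y, x)$ are added, the deleted coordinate cancels. Thus the left-hand side of \eqref{Monotone} is at
least $|x - y|/N$, and the claim is proved.

Let $Z$ be the compact set of all limit points of $\xi(y)$ as $y \to 0$. Passing to the limit in \eqref{Monotone} one
gets $\langle \xi(x) - z, v(x) \rangle > 0$ for all $z \in Z$. Hence no point $\xi(x)$ belongs to $\co Z$. Therefore
$Z$ lies on the boundary of the convex set $\co Z$, and so it is null. Note also that
$\max_{x \in S_l} \dist(\xi(x), Z) \to 0$.

Since $|v(x) - v(y)| \le C|x - y|^{\alpha}$ near the origin, \eqref{Monotone} shows that the points $\xi(x)$,
$x \in S_l$, are $c \, \varepsilon_l^{1 - \alpha}$-separated. Comparing volumes one obtains
$\# S_l = o(r_l^{-mp(1 - \alpha)})$. Next, the sets $\{ (\xi(x), r_l^{-\alpha} v(x)) \mid x \in S_l \}$ are uniformly
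bounded and monotone with margins $c \, r_l^{p - \alpha}$. By lemma~\ref{LmCount},
$\# S_l = o(r_l^{-m(p - \alpha)/2})$. Together with \eqref{Cardinality} these estimates give
\[
n(p - 1) < mp(1 - \alpha), \quad 2n(p - 1) < m(p - \alpha),
\]
that is, $\alpha < \alpha^*$.
\end{proof}

\subsection{Exact representations}

For $p = \infty$ the hypouniversal case can be reduced to the universal one.

\begin{lemma} \label{LmReduction}
Let $Q \subset \R^n$ be a closed ball and $u \colon Q \to \R^{m+1}$ be continuous. Suppose that for every $x \in Q$
there is $\eta \in \R^{m+1}$ such that $\langle \eta, u(x) - u(y) \rangle \ge |x - y|$ for all $y \in Q$. Then there
exists an $\infty$-universal space of dimension at most $m + 1$.
\end{lemma}

\begin{proof}
For $j \in \mathbb{N}$, $1 \le i \le m + 1$ and $s = \pm 1$, let $E_{j, i, s}$ be the set of those $x \in Q$ for which
there is $\eta \in [-1, 1]^{m+1}$ with $\eta_i = s$ and $j \langle \eta, u(x) - u(y) \rangle \ge |x - y|$ for all
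$y \in Q$. These sets are closed and cover $Q$. By Baire's theorem one of them contains a ball, and after a translation
this ball is centred at the origin. Delete the $i$th coordinate from $u$ and from $j\eta$, and denote the results by
$v$ and $\xi(x)$. Then $v$ has a kernel of order $\infty$ on this ball, with $\Psi = -js \, u_i$. It remains to apply
proposition~\ref{PrKernel}.
\end{proof}

The next theorem completes the proof of theorem~\ref{ThMain}. The density argument in it is of the kind used in
borderline versions of Sard's theorem (cf.~\cite{Bates}).

\begin{theorem} \label{ThExact}
If $p = \infty$, then $m > 2n$ and $\alpha \le 1 - \nu$.
\end{theorem}

\begin{proof}
Theorem~\ref{ThFinite} applies with every finite order. Letting the order tend to infinity one gets $m \ge 2n$ and
$\alpha \le 1 - \nu$. Suppose that $m = 2n$. If $H$ is hypouniversal, then lemma~\ref{LmBaire} with $f(y) = -|y - x|$
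shows that $h$ satisfies the assumption of lemma~\ref{LmReduction} on $B$. So we may assume that $M = m$.

By lemma~\ref{LmBaire} there is a mapping $G \colon \R^m \to \R^n$, whose coordinates are differences of convex
functions, such that $G(h(x)) = x$ on $B$. Let $\Psi_{\delta}$, $\xi_{\delta}$ be given by lemma~\ref{LmAverage} for
the single set $B$ and a number $\delta > 0$. Summing them over $\delta = 2^{-j}$, $j \ge 0$, with the weights
$\delta^{1/2}$, one obtains bounded $\Psi$ and $\xi$ such that
\[
\Psi(y) - \Psi(x) - \langle \xi(x), h(y) - h(x) \rangle \ge c|x - y|^{3/2} \quad \forall x, y \in B.
\]
The finite convex function $\Theta(u) = \sup_{x \in B} (\Psi(x) + \langle \xi(x), u - h(x) \rangle)$ satisfies
$\Theta(h(x)) = \Psi(x)$ and $\xi(x) \in \partial \Theta(h(x))$. Therefore at every point $u \in h(B)$ at which
$\Theta$ has a second order expansion
\[
|G(u') - G(u)|^{3/2} = O(|u' - u|^2) \quad \text{as } u' \to u, \ u' \in h(B).
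\]
By the theorems of Alexandrov and Lebesgue, almost every $u \in h(B)$ is such a point, is a density point of $h(B)$,
and is a point of differentiability of $G$. Hence $G' = 0$ almost everywhere on $h(B)$. Applying the same two theorems
once more, one sees that the second derivative of $G$ also vanishes almost everywhere on $h(B)$. Thus for almost all
$u \in h(B)$ one has $G(u') - G(u) = o(|u' - u|^2)$ as $u' \to u$.

Let $\mu$ be the image under $h$ of the Lebesgue measure on $B$. Since $B \cap h^{-1}(B(u, r)) \subset G(B(u, r))$,
one has $\mu(B(u, r)) = o(r^{2n}) = o(r^m)$ for almost all $u \in h(B)$, and trivially for all $u \notin h(B)$. So
$\mu$ is singular, and there is a compact null set $Z$ such that $B \cap h^{-1}(Z)$ has positive measure. For every
small $\delta$ the latter set contains a $3\delta$-separated set $S_{\delta}$ with
$\# S_{\delta} \ge c \, \delta^{-n}$. By \eqref{Average}, the set
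$\{ (h(x), \xi_{\delta}(x)) \mid x \in S_{\delta} \}$ is monotone with margin $2\delta$. Lemma~\ref{LmCount} gives
$\# S_{\delta} = o(\delta^{-m/2}) = o(\delta^{-n})$, a contradiction.
\end{proof}

\section{Some particular cases}

In this section we record several consequences of the main theorem. The first one is the case $\alpha = 0$.

\begin{corollary}
For $1 \le p \le \infty$ the least dimension of a $p$-universal space equals
\[
\max\big\{ n + 1, \ \lfloor 2n(1 - 1/p) \rfloor + 2 \big\},
\]
and the least dimension of a $p$-hypouniversal space is greater by one. In particular, the former equals $n + 1$ for
$p < 2$, $n + 2$ for $p = 2$, $2n + 1$ for $2n \le p < \infty$, and $2n + 2$ for $p = \infty$.
\end{corollary}

\begin{example}
Let $m = n$ and $0 < \alpha < 1$. Then $\alpha^* = 2 - p$ for finite $p$, the mapping $g$ is the identity, and the
proof of theorem~\ref{ThKernel} yields $h(x) = x|x|^{\alpha - 1}$. Thus, for $1 < p < 2 - \alpha$, every locally
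Lipschitz function admits the expansion
\begin{align*}
f(x + \Delta x) - f(x) &= \max_{(a, v) \in U(x)} \big( a + |\Delta x|^{\alpha - 1} \langle v, \Delta x \rangle \big) \\
&\quad + \min_{(b, w) \in V} \big( b + |\Delta x|^{\alpha - 1} \langle w, \Delta x \rangle \big) + O(|\Delta x|^p)
\end{align*}
near any point. Here $U(x)$ and $V$ are convex compact subsets of $\R^{n+1}$, and $U(\cdot)$ is Hausdorff continuous.
The order $p = 2 - \alpha$ is not reached by any space of class $C^{\alpha}$ and dimension $n + 1$. For $\alpha = 1$
the elementary functions become the affine functions of Demyanov's definition.
\end{example}

Recall that an $H$-subgradient of a function $f \colon Q \to \R$ at $x$ is an element $\ell \in H$ such that
$\ell \le f$ on $Q$ and $\ell(x) = f(x)$. The following statement involves no compactness assumption on subsets of
$H$. It should be compared with the dimension $n + 2$ that suffices for abstract convexity alone.

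\begin{corollary}
Let $Q \subset \R^n$ be a closed ball. The least dimension of a space $H$ such that every Lipschitz function on $Q$
has an $H$-subgradient at every point of $Q$ equals $2n + 3$.
\end{corollary}

\begin{proof}
Take a kernel $D$ of order $\infty$ with $m = 2n + 1$ and transfer it to $Q$ by a similarity, multiplying it by the
similarity ratio. If $f$ is $L$-Lipschitz, then $f(x) - L D(x, \cdot)$ is a subgradient of $f$ at $x$, and it belongs
to $\lin\{ 1, h_1, \ldots, h_m, \Psi \}$. Conversely, let $H = \lin\{ 1, u_1, \ldots, u_{2n+1} \}$ have the stated
property. The existence of a subgradient of $y \mapsto -|y - x|$ at $x$, for each $x \in Q$, is the assumption of
lemma~\ref{LmReduction} with $m = 2n$. The conclusion of that lemma contradicts theorem~\ref{ThExact}.
\end{proof}

\begin{remark}
(i) For $m > 2n$ we do not know whether exact representations are possible with the critical exponent
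$\alpha = 1 - n/m$ itself. This is the only case excluded from theorem~\ref{ThMain}.

\noindent(ii) The necessary conditions use neither the continuity of the codifferential nor its existence at more than
one point. They do use the uniformity of the remainder with respect to directions, and we make no claim about the
least dimension for the weak (G\^ateaux) $H$-codifferentiability of \cite{Dolg}.
\end{remark}

\end{document}
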